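# Causal Explanations of Vanishing Partial Correlations: Easy at Order One, ∀ℝ-Complete at Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Pearl showed how to decide whether a closed list of independence statements is explained by a directed acyclic graph (dag). They asked whether the last step of their algorithm can be simplified when only a basis for the list is given. We answer this question for vanishing partial correlations, with closure taken over all positive definite correlation matrices. If every conditioning set has at most one element, the step can be omitted, and the problem is solvable in polynomial time. If two elements are allowed, the problem is complete for the universal theory of the reals, and hence coNP-hard. The lower bound holds even for lists with exactly one statement for each pair of variables, whose only candidate explanation is the dag with no arcs.

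## 1 Introduction

A linear causal model is commonly tested through the partial correlations that it requires to vanish. There can be exponentially many of these, so one usually selects a separating set for each missing arc and tests only the resulting list [Shipley, 2000]. This procedure is complete when the list implies all the other constraints of the model. A graphical sufficient condition for completeness is given in [Pearl and Meshkat, 1999].

The same issue arises when the list is given and the dag is sought. The algorithm of [Verma and Pearl, 1992] builds a candidate dag and checks that it represents the given statements. It then checks that the dag asserts nothing more. The graphical part is now well understood [Dor and Tarsi, 1992], [Meek, 1995]. The last check, however, requires implication queries when the input is only a basis. Verma and Pearl suggested two reasons why these queries might be easy: they have a special form, and the dag was itself built from the basis. For correlations there is a third reason. Their example showing the need for the check consists of three pairwise independent variables, and jointly Gaussian variables that are pairwise independent are mutually independent.

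General implication problems are known to be hard. For discrete variables, implication is undecidable [Li, 2022], [Kühne and Yashfe, 2022], even when the premises come from two dags [Li, 2024]. The result closest to ours is that of [Boege, 2021]: it is ∀ℝ-complete to decide whether a list implies a disjunction of statements for regular Gaussians. We take from that work the idea of encoding polynomial equations by partial correlations. That theorem does not cover the special queries at issue here. When the candidate dag has no arcs, every correlation in a counterexample must be cancelled by some conditioning set. Moreover, no particular dependence can be assumed in order to exclude degenerate solutions.

This paper determines the size of conditioning set at which the last check becomes hard. With one conditioning variable it is redundant. With two it is as hard as deciding whether a system of real polynomial equations has no solution.

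### 1.1 Problem

Given a list $L$ of vanishing partial correlations, decide whether the statements implied by $L$ are exactly the d-separations of some dag.

Implication is semantic throughout. It ranges over all positive definite correlation matrices, or equivalently over all regular Gaussian distributions.

### 1.2 Definitions

A *correlation matrix* $R$ is positive definite with unit diagonal. Its entries are written $r(a,b)$ or $r_{ab}$. The statement $I(a,b|S)$ *holds* in $R$ if

$$r(a,b)=\sum_{c\in S}\beta_c\,r(a,c),\qquad\text{where }\beta=R_{SS}^{-1}R_{Sb}. \tag{1}$$

This condition is symmetric in $a$ and $b$, and it is linear and homogeneous in the correlations of $a$. It gives $r(a,b)=0$ whenever $a$ or $b$ is uncorrelated with $S$. If the members of $S$ are mutually uncorrelated, it reads

$$r(a,b)=\sum_{c\in S}r(a,c)\,r(c,b). \tag{2}$$

For an arbitrary pair $S=\{c,d\}$, it reads

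$$r_{ab}(1-r_{cd}^2)=r_{ac}r_{bc}+r_{ad}r_{bd}-r_{cd}(r_{ac}r_{bd}+r_{ad}r_{bc}). \tag{3}$$

For both correlations and d-separation, $I(A,B|S)$ is equivalent to the statements $I(a,b|S)$ with $a\in A$ and $b\in B$. We therefore consider only statements about pairs.

The *order* of a list $L$ is the largest size of its conditioning sets. Its *closure* $CL(L)$ consists of the statements that hold in every correlation matrix satisfying $L$. Let $M(D)$ be the set of d-separations of a dag $D$. The closure is *dag-isomorphic* if it equals some $M(D)$. A dag $D$ *fits* $L$ if $L\subseteq M(D)$ and $L$ contains a statement for every non-adjacent pair of $D$.

We use the standard fact that every dag $D$ has a *faithful* correlation matrix, in which exactly the statements of $M(D)$ hold [Spirtes et al., 1993]. Consequently $CL(L)\subseteq M(D)$ whenever $D$ fits $L$.

The class ∃ℝ consists of the problems reducible in polynomial time to the existential theory of the reals, and ∀ℝ consists of their complements. It is known that coNP ⊆ ∀ℝ ⊆ PSPACE [Schaefer et al., 2024].

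### 1.3 Overview

The Verma–Pearl algorithm has three phases.

- Phase 1 reads a skeleton and vee structures from one separating set per separated pair.
- Phase 2 extends the result to a dag $D$.
- Phase 3 checks $L\subseteq M(D)$ in Step 1, and $M(D)\subseteq CL(L)$ in Step 2.

Any dag that reaches Step 2 fits $L$. Our results concern that step.

**Theorem 1.1** *If $L$ has order at most one and $D$ fits $L$, then $CL(L)=M(D)$. For lists of order at most one, dag-isomorphism of $CL(L)$ is decidable in polynomial time.*

**Theorem 1.2** *Deciding whether $CL(L)$ is dag-isomorphic is ∀ℝ-complete. It remains so for lists of order two that contain exactly one statement for each pair of variables.*

Section 2 constructs the lists used in Theorem 1.2, and Section 3 proves the construction correct. Section 4 derives both theorems, and Section 5 gives further consequences. Lemmas stated without proof are proved in the Appendix.

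## 2 The List Construction

A *pentagon* is a sequence of five variables $(p_0,\dots,p_4)$, indexed modulo 5. Its *side* $j$ is the pair $p_j,p_{j+1}$. Within a pentagon we write $r_{ij}$ for $r(p_i,p_j)$. Consider the ten statements

$$d_j:\ I(p_{j-1},p_{j+1}|p_j),\qquad \sigma_j:\ I(p_j,p_{j+1}|p_{j-1}p_{j+2}).$$

**Example 2.1** Let $\rho\in(-0.57,-0.56)$ be the real root of $\rho^3+\rho^2+2\rho+1$. Let $C$ have unit diagonal, entry $\rho$ on each side, and entry $\rho^2$ on each of the other five pairs. With $\varphi=(1+\sqrt5)/2$, the eigenvalues of this circulant matrix are

$$1+2\rho+2\rho^2,\qquad (1-\rho)(1+\varphi\rho),\qquad (1-\rho)(1-\rho/\varphi).$$

All are positive. Each $d_j$ holds by (2). By (3), each $\sigma_j$ reduces to

$$\rho(1-\rho^4)-2\rho^3+\rho^4+\rho^6=\rho(\rho-1)^2(\rho^3+\rho^2+2\rho+1)=0.$$

Thus every pair is correlated, yet every pair is separated by at most two variables. The dag with no arcs fits the ten statements, and only Step 2 of Phase 3 rejects it.

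The input to the construction is a system of equations of the following kind.

**Lemma 2.2** *It is ∃ℝ-hard to decide whether a system of equations*

$$\sum_{i\in J}\xi_i=\xi_k\xi_l\qquad (J\subseteq\{0,\dots,n\},\ |J|\le2,\ 1\le k\le n,\ 0\le l\le n) \tag{4}$$

*has a real solution with $\xi_0=1$. This remains so when the input includes an integer $B\ge1$, in binary, that bounds every $|\xi_i|$ in every such solution.*

For each $i\ge1$, add the trivial equation $\xi_i=\xi_i\xi_0$, with $J=\{i\}$, $k=i$ and $l=0$. Let $m$ be the resulting number of equations, and put

$$F=2m+4,\qquad H=K(F+\lceil\log_2B\rceil).$$

Here $K\ge5$ is an absolute integer constant, fixed in the proof of Lemma 3.5. In particular $H\ge3F+7$. The list $L$ is built in three stages.

### Stage 1

Build a ring of pentagons.

For each $i$ modulo $5H$, create a *cell* of three nodes $u_i,v_i,s_i$. The *distance* between two ring nodes is the cyclic distance between their cells. Define

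$$P_i=(p_0,p_1,p_2,p_3,p_4)=(u_i,v_i,s_i,s_{i-1},s_{i-2}).$$

For each $i$, put the following in $L$.

1. The statements $d_j$ and $\sigma_j$ of $P_i$, except for $\sigma_3$.
2. The statement $I(a,b|s_{i-1}s_{i-2})$, for each $a$ in cell $i$ and each $b\notin P_i$ in cells $i-H,\dots,i-1$.

Side 3 of $P_i$ is side 2 of $P_{i-1}$, and receives its statement there. Thus each pair at distance at most $H$ receives exactly one statement.

### Stage 2

Connect auxiliary nodes to the ring.

We use two operations. Each supplies one statement for each of the five pairs between a pentagon $P$ and a node outside it.

- To *attach* $w$ to $P$, add
$$I(w,p_1|\emptyset),\quad I(w,p_0|p_2p_4),\quad I(w,p_2|p_0p_3),\quad I(w,p_3|p_2),\quad I(w,p_4|p_0).$$
The last four are $\sigma_0,\sigma_1,d_2,d_0$ with $w$ in place of $p_1$.

- Suppose $w$ is attached to $P$, and $G$ is a set of at most one node. To let $z$ *probe* $P$ using $(w,G)$, add
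$$I(z,p_0|\emptyset),\quad I(z,p_1|p_2p_4),\quad I(z,p_4|p_1p_3),\quad I(z,p_2|p_1w),\quad I(z,p_3|p_4G).$$

For $j=1,2,3$, let $A_j=P_{H+3F+3j}$, and let $c_j=s_{H+3F+3j}$ be its node $p_2$. For $f=1,\dots,F$, let $Q_f=P_{3f}$ and $g_f=s_{3f-1+H}$. The pentagons $A_j$ and $Q_f$ are pairwise disjoint.

1. For $0\le i\le n$, create nodes $X_i$ and $Y_i$. Attach $X_i$ to $A_1$ and $A_2$, and attach $Y_i$ to $A_2$ and $A_3$.
2. For each equation $e$, create nodes $\alpha_e$ and $\omega_e$. Attach $\alpha_e$ to $A_1$ and $\omega_e$ to $A_3$. Let $\omega_e$ probe $A_1$ using $(\alpha_e,\emptyset)$.
3. Call the following $F$ pairs *guarded*:
$$(X_0,c_1),\ (X_0,c_2),\ (Y_0,c_2),\ (Y_0,c_3),\quad\text{and}\quad(\alpha_e,c_1),\ (\omega_e,c_3)\text{ for all }e.$$
If $(w,c_j)$ is the $f$-th guarded pair, attach $w$ to $Q_f$, and let $c_j$ probe $Q_f$ using $(w,\{g_f\})$.

Each $c_j$ is at distance greater than $H$ from every node of every $Q_f$. Hence no pair has received two statements.

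### Stage 3

Encode the equations.

1. For all $e$ and all $0\le i,j\le n$, add $I(\alpha_e,X_i|c_1)$, $I(X_i,Y_j|c_2)$ and $I(Y_j,\omega_e|c_3)$.
2. For each equation $e$, with data $(J,k,l)$, add
$$I(\alpha_e,Y_0|\{X_i:i\in J\}),\qquad I(\alpha_e,Y_k|X_l),\qquad I(\alpha_e,\omega_e|Y_0Y_k).$$
3. For every pair $a,b$ that still has no statement, add the *default* statement $I(a,b|\emptyset)$.

The list $L$ has order two and exactly one statement per pair. It has $15H+2(n+1)+2m\le16H$ variables and is constructed in polynomial time.

## 3 Correctness

The identity matrix satisfies $L$. We show that some other correlation matrix satisfies $L$ if and only if (4) has a solution.

### Stage 1

The first lemma shows that the ring cannot degenerate in part.

**Lemma 3.1** *In any correlation matrix satisfying the statements of Stage 1, one of the following holds.*

1. *The ring is* dead*: all pairs at distance at most $H$ are uncorrelated.*
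2. *The ring is* live*: every side of every $P_i$ has nonzero correlation, and $r(s_i,s_{i-d})\ne0$ for all $i$ and all $1\le d\le H$.*

The second shows that a live ring exists, with room for perturbation.

**Lemma 3.2** *There is an absolute constant $0<\lambda\le1$ such that, for all sufficiently large $H$, some correlation matrix $R^\circ$ on the ring satisfies Stage 1 and has the following properties.*

1. *Every $P_i$ has matrix $C$.*
2. *$r(s_i,s_{i-d})=\rho^d$ for $1\le d\le H$.*
3. *Pairs at distance greater than $H$ are uncorrelated.*
4. *Every eigenvalue is at least $\lambda$.*

### Stage 2

Attachments will supply free real parameters, and probes will impose conditions on them.

For a pentagon $P$, let $\beta_2,\beta_4$ be the regression coefficients of $p_1$ on $p_2,p_4$. Let $\gamma_1,\gamma_3$ be those of $p_4$ on $p_1,p_3$. Call a vector $t=(t_1,t_2,t_3,t_4)$ *admissible* if

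$$t_1=\beta_2t_2+\beta_4t_4,\qquad t_4=\gamma_1t_1+\gamma_3t_3.$$

Define

$$\delta(t)=t_2-r_{12}t_1,\qquad \delta'(t)=t_3-r_{34}t_4.$$

**Lemma 3.3** *For a pentagon $P_i$ of a live ring and any admissible $t$, we have $\delta(t)=0$ if and only if $\delta'(t)=0$. If the pentagon has matrix $C$, there is an admissible $t^*$ with $\delta(t^*)=-1$ and $\delta'(t^*)=1$.*

In every probe, $r(w,p_1)=0$ because $w$ is attached to $P$. The node $g_f$ is at distance $H+1$ from the node $p_4=s_{3f-2}$ of $Q_f$. Neither of these is a $c_j$, so they are uncorrelated by default.

Put $t_i=r(z,p_i)$. By (1) and (2), the last four statements of a probe now say precisely that $t$ is admissible and

$$\delta(t)=r(z,w)\,r(w,p_2),\qquad \delta'(t)=\sum_{g\in G}r(z,g)\,r(g,p_3). \tag{5}$$

### Stage 3

Define

$$x_i=r(X_i,c_1)\,r(X_i,c_2),\qquad y_i=r(Y_i,c_2)\,r(Y_i,c_3).$$

By default the $X_i$ are mutually uncorrelated, and so are the $Y_i$. Thus (2) applies to every statement of Stage 3. For an equation $e$ with data $(J,k,l)$, it gives

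$$r(\alpha_e,Y_0)=r(\alpha_e,c_1)\,r(Y_0,c_2)\sum_{i\in J}x_i,\qquad r(\alpha_e,Y_k)=r(\alpha_e,c_1)\,r(Y_k,c_2)\,x_l.$$

Applying it once more gives

$$r(\alpha_e,\omega_e)=r(\alpha_e,c_1)\,r(\omega_e,c_3)\Big(y_0\sum_{i\in J}x_i+y_kx_l\Big). \tag{6}$$

**Lemma 3.4** *If a correlation matrix other than the identity satisfies $L$, then (4) has a solution.*

**Proof:** Suppose first that the ring is dead. In every statement of an attachment, the separated pentagon node is uncorrelated with the conditioning set. So an attached node is uncorrelated with its pentagon. The same reasoning then applies to the probes, since $g_f$ is at distance $H$ from the node $p_3$ of $Q_f$. The statements of Stage 3, taken in order, make all remaining correlations zero. The matrix would therefore be the identity, so the ring is live.

Consider the $f$-th guarded pair $(w,c_j)$. The distance from $c_j$ to $g_f$ is $3(F-f)+3j+1\le H$. The distance from $g_f$ to $p_3=s_{3f-1}$ is $H$. By Lemma 3.1 and (5), the probe of $Q_f$ has $\delta'\ne0$. Lemma 3.3 gives $\delta\ne0$, and hence $r(c_j,w)\neq0$. So every guarded pair is correlated. In particular, $x_0y_0\ne0$.

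Next consider the probe of $A_1$ by $\omega_e$. Here $G=\emptyset$, so $\delta'=0$. By Lemma 3.3 and (5),

$$r(\omega_e,\alpha_e)\,r(\alpha_e,c_1)=0.$$

Since $(\alpha_e,c_1)$ and $(\omega_e,c_3)$ are guarded, (6) yields

$$y_0\sum_{i\in J}x_i+y_kx_l=0. \tag{7}$$

Put $\xi_i=x_i/x_0$. For the trivial equations, (7) says that $y_i=-y_0\xi_i$ for $i\ge1$. Substituting this in (7) and dividing by $x_0y_0$ gives (4). □

**Lemma 3.5** *If $K$ is sufficiently large and (4) has a solution, then $L$ is satisfied by a correlation matrix with a live ring and all eigenvalues at least $\lambda/2$.*

**Proof:** Let $\xi$ be a solution, and put $\varepsilon=|\rho|^{H/2}$. Start with the block diagonal matrix consisting of $R^\circ$ on the ring and the identity on the other nodes. It satisfies Stage 1 and the defaults. We change only entries that occur in none of the equations for those statements.

To give an attachment *strength* $\tau$, set $r(w,p_1)=0$ and $r(w,p_j)=\tau C_{1j}/\rho$ for $j\ne1$. Then $r(w,p_2)=\tau$. The five statements hold by Example 2.1 and the homogeneity of (1). Use the following strengths.

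| Node | $A_1$ | $A_2$ | $A_3$ |
|---|---|---|---|
| $\alpha_e$ | $\varepsilon$ | | |
| $X_i$ | $\varepsilon$ | $\varepsilon\xi_i$ | |
| $Y_0$ | | $\varepsilon$ | $\varepsilon$ |
| $Y_i$, $i\ge1$ | | $-\varepsilon\xi_i$ | $\varepsilon$ |
| $\omega_e$ | | | $\varepsilon$ |

Every guarded pair now has correlation $\varepsilon$. For the $f$-th such pair $(w,c_j)$, let

$$\eta_f=r(c_j,g_f)\,r(g_f,s_{3f-1}).$$

Then $|\eta_f|\le|\rho|^H=\varepsilon^2$. Give the attachment of $w$ to $Q_f$ strength $-\eta_f/\varepsilon$. Let the correlations of $c_j$ with the nodes $p_1,\dots,p_4$ of $Q_f$ be $\eta_ft^*$. This vector is admissible and satisfies (5), so the statements of this probe hold.

Define the entries in items 1 and 2 of Stage 3 successively by (2). We have $x_i=\varepsilon^2\xi_i$, $y_0=\varepsilon^2$, and $y_i=-\varepsilon^2\xi_i$ for $i\ge1$. So (4) and (6) give $r(\alpha_e,\omega_e)=0$. Leave $\omega_e$ uncorrelated with $A_1$. Its probe then satisfies (5) with $t=0$. The equations of all statements in $L$ now hold.

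It remains to check positive definiteness. Since $B\le2^{H/K}$ and $K\ge5$, we have $B\varepsilon\le0.9^H<1$. Every changed entry is $O(B\varepsilon)$, with an absolute implied constant. There are at most $16H$ variables, so the perturbation has operator norm $O(H\cdot0.9^H)$. As $H\ge K$, a large enough absolute constant $K$ makes Lemma 3.2 applicable and makes this norm at most $\lambda/2$. All eigenvalues are then at least $\lambda/2$. □

## 4 Complexity Analysis

We first confirm that only Step 2 of Phase 3 is at issue.

**Lemma 4.1** *Given $L$, one can in polynomial time either conclude that $CL(L)$ is not dag-isomorphic, or find a dag $D$ fitting $L$ such that $CL(L)$ is dag-isomorphic if and only if $M(D)\subseteq CL(L)$.*

**Proof of Theorem 1.1:** Let $R^*$ be faithful to $D$, and let $R$ be any correlation matrix satisfying $L$. For each non-adjacent pair $a,b$, choose one statement of $L$. It gives an equation $r_{ab}=0$ or $r_{ab}=r_{ac}r_{cb}$, which both matrices satisfy.

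Let $Z$ be the set of pairs that are uncorrelated in $R^*$. All of them are non-adjacent. We claim that they are uncorrelated in $R$. Otherwise choose a pair $a,b$ in $Z$ maximizing $|r_{ab}|>0$. Its equation must be $r_{ab}=r_{ac}r_{cb}$. Since $r^*_{ac}r^*_{cb}=0$, one of these two pairs is also in $Z$. Its correlation in $R$ has larger absolute value than $r_{ab}$, a contradiction. (This use of $|r|<1$ is familiar from the cyclic implications in [Sullivant, 2009].)

For a non-adjacent pair outside $Z$, the equation again has the form $r_{ab}=r_{ac}r_{cb}$, and

$$|r^*_{ac}|,\ |r^*_{cb}|>|r^*_{ab}|>0.$$

Induction in decreasing order of $|r^*_{ab}|$ expresses $r_{ab}$ as a fixed monomial in the correlations of adjacent pairs. Hence there is a polynomial map $\Phi$ such that every correlation matrix satisfying $L$ equals $\Phi(\theta)$, where $\theta$ lists its entries on the arcs of $D$.

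Now take the linear structural equation model on $D$, with coefficient vector $\kappa$ and independent standard normal errors. Its correlation matrix satisfies $M(D)$, and therefore $L$. Its entries on the arcs are $\theta=\kappa+O(\|\kappa\|^2)$. By the inverse function theorem, $\Phi(\theta)$ satisfies $M(D)$ for all $\theta$ near zero.

Each statement $I(a,b|S)$ is the vanishing of the determinant $\det R_{aS,bS}$. For a statement of $M(D)$, this determinant at $\Phi(\theta)$ is a polynomial in $\theta$ that vanishes on an open set. It therefore vanishes identically. Thus $M(D)\subseteq CL(L)$, and equality follows because $D$ fits $L$. Lemma 4.1 now gives the polynomial time algorithm. □

**Proof of Theorem 1.2:** For membership in ∀ℝ, apply Lemma 4.1 and fix a topological order of $D$. The model $M(D)$ is implied by the statements $I(a,b|\pi(a))$, where $\pi(a)$ is the set of parents of $a$ and $b$ is any other predecessor of $a$ [Verma, 1986].

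So $M(D)\not\subseteq CL(L)$ exactly when some correlation matrix satisfies $L$ and violates one of these statements. This is an existential sentence of polynomial length. Positive definiteness is expressed by $R=WW^{\mathsf T}$ and $WV=\mathrm{Id}$, with unknown matrices $W,V$. Each instance of (1), or its negation, is expressed using an unknown vector $\beta$ with $R_{SS}\beta=R_{Sb}$.

For hardness, take the list of Section 2. It separates every pair, so a dag representing its closure can have no arcs. Hence $CL(L)$ is dag-isomorphic if and only if the identity is the only correlation matrix satisfying $L$. By Lemmas 3.4 and 3.5, this happens if and only if (4) has no solution. Lemma 2.2 completes the proof. □

## 5 Extensions and Improvements

The hardness is already present in the first query of Step 2. Order the nodes so that $u_1$ and $v_1$ come first. The first nontrivial query is then $I(u_1,v_1|\emptyset)$, and it belongs to $CL(L)$ exactly when (4) has no solution. Unless P = NP, neither simplification suggested by Verma and Pearl can give a polynomial time test at order two under this semantics.

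Excluding nearly singular matrices does not help. By Lemma 3.5, the lower bound persists if closure is taken only over correlation matrices whose eigenvalues are at least the absolute constant $\lambda/2$.

Some large correlations, on the other hand, are unavoidable in such a construction. Suppose a list of order two separates every pair, and let $\mu>0$ be the largest absolute correlation in a matrix satisfying it. Equation (1) gives $\mu\le2\mu^2/(1-\mu)$, so $\mu\ge1/3$. In our construction the ring carries these correlations, while those encoding the equations are exponentially small.

Our theorems concern semantic closure. They do not determine the complexity of the problem when closure is defined by a finite set of axioms for correlations.

## Appendix: Proof of Lemmas

**Proof of Lemma 2.2:** It is ∃ℝ-complete to decide whether a family of integer polynomials of degree at most two has a common zero in the unit ball [Schaefer, 2013]. Add a slack variable, and an equation saying that the squares of all variables sum to one. Every real solution now has all coordinates in $[-1,1]$.

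Write each equation with nonnegative coefficients on both sides. Evaluate each side monomial by monomial, using a new variable for every intermediate value. Build the coefficients from $\xi_0=1$ by doubling and adding.

With $l=0$, equation (4) sets $\xi_k$ equal to zero, to another variable, or to the sum of two distinct variables. With $J=\{i\}$, it sets $\xi_i=\xi_k\xi_l$. After making copies where necessary, every step of the evaluation and every final equality has this form. All values are bounded by one plus the sum of all the coefficients, which we take as $B$. □

**Proof of Lemma 3.1:** Suppose that $r_{01}=0$ in some pentagon. Then $d_1$ gives $r_{02}=0$, and $d_2$ gives $r_{13}=r_{12}r_{23}$. By (3), the statement $\sigma_1$ becomes

$$r_{12}\,(1-r_{03}^2-r_{23}^2)=0.$$

The second factor is the determinant of the correlation matrix of $p_0,p_2,p_3$, so it is positive. Therefore $r_{12}=0$.

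By rotation, zero correlation on side $j$ implies zero correlation on side $j+1$ whenever $\sigma_{j+1}$ is present. In $P_i$ a zero thus propagates along the sides $3,4,0,1,2$. Side 2 of $P_i$ is side 3 of $P_{i+1}$, so one zero propagates around the entire ring. The statements $d_j$ then make all pairs within each pentagon uncorrelated. Item 2 of Stage 1 does the same for the remaining pairs at distance at most $H$, and the ring is dead.

Suppose instead that no side has zero correlation. By $d_3$, the regression of $s_i$ on $s_{i-1},s_{i-2}$ has coefficients $r(s_i,s_{i-1})$ and $0$. Together with item 2 of Stage 1, this gives

$$r(s_i,s_{i-d})=r(s_i,s_{i-1})\,r(s_{i-1},s_{i-d})\qquad(2\le d\le H).$$

By induction on $d$, these correlations are nonzero. □

**Proof of Lemma 3.2:** We first construct a Gaussian process on a line of cells. Let $s_{-1},s_0$ be standard normal with correlation $\rho$. For $i\ge1$, draw cell $i$, given everything earlier, from the conditional law under $C$ of $(p_0,p_1,p_2)$ given $(p_3,p_4)=(s_{i-1},s_{i-2})$.

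By induction each $P_i$ has matrix $C$. The process is therefore stationary, and it satisfies both kinds of statement in Stage 1. Let $T_d$ be the covariance between cells $i+d$ and $i$, with $T_{-d}=T_d^{\mathsf T}$.

By $d_3$, the variable $s_i$ equals $\rho s_{i-1}$ plus noise independent of all earlier cells. Hence $r(s_i,s_{i-d})=\rho^d$. Each node of cell $i$ is a fixed linear combination of $s_{i-1},s_{i-2}$ plus such noise. It follows that $\|T_d\|=O(|\rho|^{|d|})$.

Consider the inverse covariance matrix of $s_{-1},s_0$ and the first $N$ cells. It is a sum of one fixed matrix on the initial pair and one fixed matrix on each pentagon. Each node occurs in at most three terms, so the norm of the sum is bounded independently of $N$. The covariance matrix of the first $N$ cells thus has all eigenvalues at least some constant $\lambda_0\in(0,1]$.

Apply this bound to vectors whose $j$-th block is $\zeta^jx$, where $|\zeta|=1$ and $x\in\mathbb C^3$. We obtain

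$$\sum_{|d|<N}\Big(1-\frac{|d|}{N}\Big)T_d\,\zeta^{-d}\succeq\lambda_0\,\mathrm{Id}.$$

Let $N\to\infty$, and then discard the terms with $|d|>H$. This gives

$$\sum_{|d|\le H}T_d\,\zeta^{-d}\succeq\big(\lambda_0-O(|\rho|^H)\big)\,\mathrm{Id}. \tag{8}$$

Define $R^\circ$ on the ring to have block $T_d$ at lag $d$ for $|d|\le H$, and zero blocks elsewhere. It is block circulant, so its eigenvalues are those of the left side of (8) at the $5H$-th roots of unity. For large $H$ they are at least $\lambda=\lambda_0/2$.

On any $H+1$ consecutive cells, $R^\circ$ agrees with the process. Each statement of Stage 1 lies within such a window, and therefore holds. The same agreement gives properties 1 and 2. □

**Proof of Lemma 3.3:** Let $h=(r_{01},r_{02},r_{03},r_{04})$. It is admissible by $\sigma_0$ and $\sigma_4$. It satisfies $\delta(h)=\delta'(h)=0$ by $d_1$ and $d_4$.

We claim that $\beta_4$ and $\gamma_3$ are nonzero.

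- If $\beta_4=0$, then $\beta_2=r_{12}$. By $d_1$, this gives $r_{01}=r_{12}r_{02}=r_{12}^2r_{01}$.
- If $\gamma_3=0$, then $\gamma_1=r_{14}$. By $d_0$, this gives $r_{04}=r_{14}r_{01}=r_{01}^2r_{04}$.

Both are impossible, because side correlations are nonzero and have absolute value less than one.

Let $t$ be admissible with $\delta(t)=0$, and put $t'=t-(t_1/r_{01})h$. Then $t'_1=0$ and $\delta(t')=0$, so $t'_2=0$. The first admissibility equation gives $t'_4=0$, and the second then gives $t'_3=0$. Thus $t$ is a multiple of $h$, and $\delta'(t)=0$.

The reflection $p_j\mapsto p_{-j}$ preserves the set $\{\sigma_0,\sigma_4,d_0,d_1,d_4\}$ of statements just used, and it exchanges $\delta$ with $\delta'$. This proves the converse.

For the matrix $C$, reflection symmetry gives $\gamma_1=\beta_4$ and $\gamma_3=\beta_2$. On vectors of the form $(t_1,t_2,-t_2,-t_1)$, the two admissibility equations coincide. So there is a nonzero admissible $t$ of this form, and it satisfies $\delta'(t)=-\delta(t)$. It is not a multiple of $h=(\rho,\rho^2,\rho^2,\rho)$, so $\delta(t)\ne0$ by the argument above. Rescaling gives $t^*$. □

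**Proof of Lemma 4.1:** Suppose that $L$ has no statement for the pair $a,b$. The matrix whose only nonzero correlation is $r(a,b)=1/2$ satisfies $L$ and violates every $I(a,b|S)$. Thus $L$ and $CL(L)$ separate the same pairs, and Phase 1 can be run on $CL(L)$ using separating sets from $L$.

Run Phase 2 by the polynomial time extension algorithm of [Dor and Tarsi, 1992]. Then test $L\subseteq M(D)$ by d-separation. Reject if any of these steps fails.

If $CL(L)$ is dag-isomorphic, Phases 1 and 2 succeed with any choice of separating sets and return a dag with $M(D)=CL(L)$ [Verma and Pearl, 1992, Lemmas 3.1 and 3.3]. Rejection is therefore correct. If no step fails, then $D$ fits $L$, so $CL(L)\subseteq M(D)$. The stated equivalence follows. □
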